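\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\lev}{\mathcal{E}}
\newcommand{\Sv}{\mathsf{S}}
\newcommand{\Pu}{\mathsf{P}}
\newcommand{\Mv}{\mathsf{M}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Worst-case size of exact storage value functions on binary
scenario trees: a golden-ratio law for two lossy stores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

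\begin{abstract}
For one energy store, a backward sweep over a scenario tree returns an exact
cost-to-go whose size is linear in the tree. For two co-located stores, Girard
has shown that the deterministic value function keeps a fixed set of breakline
directions, and reports quadratic growth in the number of scenarios after one
expectation. We determine what happens when expectation and elimination
alternate. Fix a park of co-located stores and a binary tree with $K$
scenarios and height $D$. Allow a bounded number of hours per node and of
pieces per hourly cost curve, and choose costs, hourly power bounds and branch
probabilities in the worst case. The exact cost-to-go then has $2^{\Theta(D)}$
affine pieces for two lossless stores, and $2^{\Theta(K)}$ for three or more
stores, lossless or not. For two stores of which at least one is lossy, on the
complete tree, the number is
\[
2^{\Theta(K^{\alpha})},\qquad \alpha=\log_2\tfrac{1+\sqrt5}{2}=0.694\ldots
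\]
On complete trees an arbitrarily small loss thus turns a polynomial size into
a stretched-exponential one, although the breakline directions remain fixed.
The lower bound uses the loss to multiply the breakpoint counts of two
subtrees. The matching upper bound shows that the same Fibonacci recursion
limits every instance with two stores.
\end{abstract}

\section{Introduction}\label{sec:intro}

A store that must be operated before the weather is known is commonly planned
on a scenario tree. What the planner wants from the tree is a function: the
expected future cost of every filling level. Girard~\cite[\S5.4]{Girard}
computes it exactly for one store by a single backward sweep. The same paper
carries several levels through a deterministic horizon and proves that the
breaklines keep fixed directions, for any pair of stores and for any lossless
park~\cite[Theorems~2 and~3]{Girard}. It also observes that averaging $K$
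two-store value functions at one cut gives growth quadratic in
$K$~\cite[\S5.3]{Girard}.

The natural next step is to sweep a whole tree with two or three stores.
Table~\ref{tab:intro} shows what that can cost. With two lossy stores, $256$
scenarios and a horizon of $54$ hours, the function to be returned can have
more than eight billion pieces.

\begin{table}[ht]
\centering
\caption{Number of affine pieces exceeded by the instances of
Propositions~\ref{prop:lossy} and~\ref{prop:three} on complete binary trees.
Nodes carry at most six hours, cost curves have at most two pieces, and the
availability of the stores depends on the scenario.}
\label{tab:intro}
\begin{tabular}{lrrr}
\toprule
scenarios $K$ & $32$ & $256$ & $1024$\\
horizon in hours, at most & $36$ & $54$ & $66$\\
\midrule
two stores, at least one lossy & $2^{7}$ & $2^{33}$ & $2^{88}$\\
three stores, any efficiencies & $2^{16}$ & $2^{128}$ & $2^{512}$\\
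\bottomrule
\end{tabular}
\end{table}

The first row comes from a multiplication. When passing energy between two
stores loses some of it, two copies of a subtree with $m$ breakpoints can make
the optimal split of the energy a sawtooth with $m$ teeth. A third subtree with
$m'$ breakpoints is then traversed twice per tooth, which produces $2mm'$
breakpoints. Three disjoint subtrees fit under a node of height $D$ if their
heights are $D-2$, $D-2$ and $D-1$. The logarithm of the size therefore grows
like the Fibonacci numbers. We also prove that no two-store instance grows at
a faster rate.

\paragraph{Contributions.}
All statements concern the worst case over the class of
Section~\ref{sec:class}: binary trees, bounded data per node, and power bounds
that may vary with the hour and the scenario.
\begin{enumerate}
\item \emph{The lossless pair is governed by the height}
(Section~\ref{sec:lossless}). Its size is $2^{\Theta(D)}$ on every tree. This
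is polynomial in $K$ on a complete tree and exponential on a comb.
\item \emph{A golden-ratio law for the lossy pair} (Section~\ref{sec:lossy}).
On complete trees its size is $2^{\Theta(K^\alpha)}$, with the same exponent
for every positive loss.
\item \emph{Three stores are governed by the number of scenarios}
(Section~\ref{sec:three}). Their size is $2^{\Theta(K)}$ on every tree, even
without losses. Up to the constant in the exponent, this is the bound for an
arbitrary linear program of the same size.
\end{enumerate}

\paragraph{Organisation.}
Part~I states the growth laws and introduces the operations from which the
examples are built. Part~II treats two stores and then three, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} verifies the
constructions and the elementary bounds. Appendix~\ref{app:planar} proves the
planar upper bounds.

\subsection{Related work and positioning}

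Table~\ref{tab:position} compares the results with those of~\cite{Girard}, the
closest earlier work.

\begin{table}[ht]
\centering
\caption{Size of the exact cost-to-go. The last column is
Theorem~\ref{thm:main}.}
\label{tab:position}
\small
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
park & in~\cite{Girard} & worst case on binary trees\\
\midrule
one store & tree sweep, linear accounting & $\Theta(K)$\\
lossless pair & fixed directions; quadratic in $K$ at one cut & $2^{\Theta(D)}$\\
lossy pair & fixed directions; quadratic in $K$ at one cut &
$2^{\Theta(K^\alpha)}$ on complete trees\\
three or more & fixed directions if deterministic and lossless & $2^{\Theta(K)}$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Parametric linear programming.}
Nested sums and infimal convolutions in one variable have linear size, and
Tseng and Luo~\cite{TsengLuo} compute them efficiently. General parametric
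programs and network flows can have exponentially many
breakpoints~\cite{Zadeh,Murty}; see~\cite{Survey} for a survey. Our fold
(Lemma~\ref{lem:fold}) is a storage version of the doubling gadgets of
Zadeh~\cite{Zadeh} and of Disser and Skutella~\cite{DisserSkutella}. Such a
gadget gains a constant factor per level, so on a complete tree it yields only
a polynomial bound.

\paragraph{Composition and monotone paths.}
That composing sawtooth maps multiplies their oscillations is familiar from
depth separation for neural networks~\cite{Telgarsky}. Repeated composition is
also behind the doubly exponential bound for quantifier
elimination~\cite{DavenportHeintz}. We borrow this principle, and determine
which parks can implement it and at what rate. The role of the number of
breakline directions has a parallel in the length of monotone paths in line
arrangements with few slopes~\cite{Dumitrescu}.

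\paragraph{Stochastic programming.}
Forcier, Gaubert and Lecl\`ere~\cite{FGL} study the polyhedral structure of
multistage value functions, with tractability results when the horizon and the
dimensions are fixed. Halman and Nannicini~\cite{HalmanNannicini} rule out an
approximation scheme for a two-stage value function with two linking
variables, when the distribution is given by an oracle. Here the tree is
explicit and its height grows. Under Lipschitz assumptions, and at fixed state
dimension and additive accuracy per stage, stochastic dual dynamic programming
for stagewise independent problems needs a number of iterations polynomial in
the horizon~\cite{ZhangSun,Leclere}. Our bounds concern the exact function
only.

\part{The sweep in any dimension}

\section{The tree sweep and its size}\label{sec:sweep}

\subsection{Problem class}\label{sec:class}

A \emph{park} consists of $d$ stores at one bus, with capacities $E_i>0$ and
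round-trip efficiencies $\eta_i\in(0,1]$. Levels lie in
$\lev=\prod_i[0,E_i]$ and are measured in deliverable energy. A change $x$ in
level $i$ therefore loads the bus by
\[
L_i(x)=x\quad(x\le0),\qquad L_i(x)=x/\eta_i\quad(x\ge0).
\]
The coefficients $0<c_i^-\le c_i^+$ of~\cite{Girard} reduce to this form, with
$\eta_i=c_i^-/c_i^+$, by rescaling each level.

An \emph{hour} is given by a nonempty compact power box $X\subset\R^d$ and a
finite, convex, non-decreasing, piecewise-linear cost curve $\psi$. Its gadget
is $G(x)=\psi(\sum_iL_i(x_i))+\iota_X(x)$, where $\iota_X$ is zero on $X$ and
$+\infty$ elsewhere. With $\check G(x)=G(-x)$, eliminating the hour is the step
\begin{equation}\label{eq:step}
f\;\longmapsto\;\iota_\lev+\min_x\{G(x)+f(\,\cdot+x)\}
=\iota_\lev+f\infconv\check G .
\end{equation}

A \emph{binary tree} $\tree$ is a rooted tree in which every internal node has
exactly two children. It has $K$ leaves and height $D$, the height of a leaf
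being zero. It is \emph{complete} if $K=2^D$ and a \emph{comb} if $K=D+1$. An
\emph{instance} gives each node a block of at most $h$ hours, whose curves have
at most $k$ pieces, and gives the children $c$ of each internal node positive
conditional probabilities $p_c$. The sweep sets $Q_\nu=\iota_\lev$ at a leaf
and $Q_\nu=\sum_cp_cB_c$ at an internal node. It obtains the cost-to-go
$B_\nu$ from $Q_\nu$ by eliminating the hours of $\nu$ in reverse order. We
consider feasible instances, for which all these functions are proper.

\subsection{The four growth laws}

Let $N(\tree)$ be the largest number of maximal affine pieces of
$B_{\mathrm{root}}$ over all instances on $\tree$. Put
$\varphi=(1+\sqrt5)/2$ and $\alpha=\log_2\varphi$.

\begin{theorem}[Worst-case size of the exact cost-to-go]\label{thm:main}
Fix a park and integers $h\ge6$, $k\ge2$. For binary trees with $K\ge2$ leaves
and height $D$, the following hold with constants depending only on the park,
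$h$ and $k$.
\begin{enumerate}
\item[(a)] If $d=1$, then $N(\tree)=\Theta(K)$.
\item[(b)] If $d=2$ and $\eta_1=\eta_2=1$, then $N(\tree)=2^{\Theta(D)}$.
\item[(c)] If $d=2$, $\eta_1\eta_2<1$ and $\tree$ is complete, then
$N(\tree)=2^{\Theta(\varphi^D)}=2^{\Theta(K^\alpha)}$.
\item[(d)] If $d\ge3$, then $N(\tree)=2^{\Theta(K)}$.
\end{enumerate}
\end{theorem}

Part (a) is the breakpoint accounting of~\cite{Girard} and is listed for
comparison. The upper bound in (d) counts the faces of the extensive-form
linear program. The other five bounds occupy Part~II.

\subsection{Four operations on cost-to-go functions}

It is convenient to build the examples without capacities and to shrink them
into the level box afterwards. Let $\mathcal F$ be the class of convex
piecewise-linear functions $f:\R_+^d\to\R$ whose slopes in each coordinate lie
in $[-1,0]$ and which \emph{saturate}: for some $a$, replacing each $\ell_i$ by
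$\min(\ell_i,a)$ does not change $f(\ell)$. The class contains the shortfall
functions
\[
\Delta_{I,a}(\ell)=\Bigl(a-\sum_{i\in I}\ell_i\Bigr)^+,\qquad a>0 .
\]
For $c>0$, $p\in[0,1]$ and $i\ne j$, define
\begin{align*}
\text{serve a demand:}\quad
 &\Sv_{i,c}f(\ell)=(c-\ell_i)^++f\bigl(\ell-\min(c,\ell_i)e_i\bigr),\\
\text{purchase:}\quad
 &\Pu_{i,p}f(\ell)=\min_{w\ge0}\{pw+f(\ell+we_i)\},\\
\text{move energy:}\quad
 &\Mv_{ij}f(\ell)=\min_{0\le w\le\ell_i}f(\ell-we_i+\eta_jwe_j),\\
\text{reset:}\quad
 &\Rs_if(\ell)=f(\ell-\ell_ie_i).
\end{align*}
In a product of operations the leftmost comes first in time. A reset counts as
two hours. A shortfall function and each of the other operations count as one.

\begin{definition}[Scheme]
A \emph{scheme} on $\tree$ puts a shortfall function at each leaf, a convex
combination with positive weights at each internal node, and a product of
operations at each node, using at most six hours per node. Its \emph{value} is
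the function obtained at the root. It is \emph{light} if the root uses at most
one hour. The \emph{profile} of a value $f$ is $x\mapsto f(xe_1)$, and its
\emph{kinks} are its breakpoints in $(0,\infty)$.
\end{definition}

Five more hours can be placed in front of a light scheme when it becomes a
subtree of a larger one. For any function $f$ and $\lambda>0$, write
$f^\lambda=\lambda f(\cdot/\lambda)$.

\begin{lemma}[Realisation]\label{lem:real}
The four operations preserve $\mathcal F$. If $f$ is the value of a scheme,
multiplying all its demands by $\lambda$ gives a scheme with value $f^\lambda$.
For all small $\lambda$, the function $f^\lambda+\iota_\lev$ is the root
cost-to-go of an instance on the same tree with $h=6$ and $k=2$, in which every
power box contains $0$.
\end{lemma}

Each affine piece meets the first axis in an interval on which the profile is
affine. A scheme whose profile has $m$ kinks therefore proves $N(\tree)>m$.

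\part{The sweep in dimension two and beyond}

\section{The lossless pair: a constant factor per stage}\label{sec:lossless}

\subsection{Folding the level axis}

One branching suffices to make the energy handed to a subtree first fall and
then rise as the initial level grows. We allow further stores in the
statement, for use in Section~\ref{sec:three}.

\begin{lemma}[Fold]\label{lem:fold}
Let $j\ne1$, $c>0$ and $g\in\mathcal F$, and put
\[
f=\Pu_{j,1/2}\Bigl(\tfrac12\Delta_{\{1,j\},2c}
+\tfrac12\,\Sv_{1,c}\Sv_{j,c}\Mv_{j1}\Rs_j\,g\Bigr).
\]
Write $(x,y)$ for the state with $\ell_1=x$, $\ell_j=0$ and other levels $y$.
Then
\[
f(x,y)=\tfrac c2+(c-x)^++\tfrac12\,g(\tau(x),y),\qquad
\tau(x)=(x-c)^++\eta_1(c-x)^+ .
\]
\end{lemma}

Applying the fold along a longest branch gives the first lower bound.

\begin{proposition}[One doubling per stage]\label{prop:fold}
For any two stores and any binary tree of height $D$, $N(\tree)>2^D$. The
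instances have all branch probabilities equal to $1/2$, and their curves use
three slopes in total.
\end{proposition}

\subsection{Lines, valleys and the effect of one block}\label{sec:planar}

Let $f$ be a proper polyhedral convex function on $\R^2$ with compact domain.
Its \emph{faces} are the sets of maximisers of $\langle s,\cdot\rangle-f$, for
prices $s\in\R^2$. By dimension they are vertices, edges and cells. The
\emph{dual} $A^*$ of a face $A$ is the subdifferential of $f$ at any point in
the relative interior of $A$.

Let $U$ consist of the two axis directions and the directions $(c_2,-c_1)$
with $c_i\in\{1,1/\eta_i\}$. It has three members for a lossless pair and
between four and six otherwise. A \emph{level line} is a line of the level
plane parallel to a member of $U$. A \emph{price line} is a line of the price
plane orthogonal to a member of $U$.

\begin{definition}[Line count and valley count]
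A set of level lines \emph{carries} $f$ if every edge lies on one of them and
every vertex on two. The least size of such a set is $n(f)$. The valley count
$v(f)$ is the maximum, over price lines $\Lambda$, of the number of vertices
$a$ with $a^*\cap\Lambda\ne\emptyset$.
\end{definition}

For $\Lambda=\{s:\langle s,u\rangle=p\}$, these are the vertices on the floor
of the valley found by minimising $f$ along $u$ at price $p$. When an hour is
eliminated, new directions do not appear, but each such vertex can create a
new line.

\begin{lemma}[One block]\label{lem:block}
Let $d=2$. There is a constant $C=C(h,k)$ such that at every node, with
$m=n(Q_\nu)$:
\begin{enumerate}
\item[(i)] $n(B_\nu)\le C\,(m+v(Q_\nu))$;
\item[(ii)] $B_\nu$ has at most $Cm^2$ faces;
\item[(iii)] there are at most $Cm$ level lines and at most $C$ price lines
such that each edge $e$ of $B_\nu$ lies on one of the former or has $e^*$
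contained in one of the latter.
\end{enumerate}
\end{lemma}

With only three directions, a valley is a staircase in two of them. It never
returns to a line that it has left.

\begin{lemma}[Three directions]\label{lem:threedir}
For a lossless pair, $v(f)\le2n(f)+2$.
\end{lemma}

Line counts are subadditive under expectation. By the two lemmas, each stage
multiplies them by at most a constant, which gives the upper bound of
Theorem~\ref{thm:main}(b).

\section{The lossy pair: a Fibonacci recursion}\label{sec:lossy}

\subsection{A loss multiplies breakpoints}

Let $\eta=\eta_1\eta_2<1$ be the fraction of energy that survives a trip from
store~1 to store~2 and back. All energy starts in store~1, and the operator
decides how much of it to move. One of three things then happens: nothing is
lost, the content of store~1 is lost, or the content of store~2 is lost. What
remains is gathered in store~1.

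We give the first two events the odds $\eta:1-\eta$ and the same continuation.
Moving energy is then a fair insurance, to which the operator is indifferent
while both outcomes lie in one affine piece of that continuation. The third
event is rare and breaks the tie.

\begin{lemma}[Sawtooth]\label{lem:saw}
Let $d=2$ and $\eta<1$. Let $g,g'\in\mathcal F$ have profiles $\theta,\omega$,
where $\theta$ has kinks $a_1<\dots<a_m$, $m\ge1$, and smallest slope jump
$\delta$. Set $a_0=0$ and $a_{m+1}=\infty$. For
$0<\eps\le(1-\eps)\eta(1-\eta)\delta$, the profile $\chi$ of
\begin{equation}\label{eq:sawscheme}
\Mv_{12}\Bigl((1-\eps)\bigl[\eta\,\Mv_{21}\Rs_2g
+(1-\eta)\,\Rs_1\Mv_{21}\Rs_2g\bigr]+\eps\,\Rs_2g'\Bigr)
\end{equation}
satisfies $\chi(y/\eta)=(1-\eps)\theta(y)+\eps\,\omega(\sigma(y))$ for
$y\ge0$, where
\[
\sigma(y)=\min\Bigl\{\frac{y-a_{i-1}}{\eta},\ \frac{a_i-y}{1-\eta}\Bigr\}
\qquad\text{for }a_{i-1}\le y\le a_i .
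\]
\end{lemma}

The function $\sigma$ has one tooth over each bounded piece of $\theta$. After
$g'$ has been shrunk, every tooth passes every kink of $\omega$ twice. Let
$F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers.

\begin{proposition}[Fibonacci lower bound]\label{prop:lossy}
For two stores with $\eta_1\eta_2<1$ and the complete binary tree of height
$D$, $N(\tree)>2^{F_{D+1}-1}$.
\end{proposition}

\subsection{Why the line count cannot be squared at every stage}

The overlay of two children with $n$ lines each can have of order $n^2$
vertices. If a valley could visit a fixed fraction of them at every stage, the
size would be $2^{\Theta(K)}$. Lemma~\ref{lem:block}(iii) prevents this. Each
edge of a child is either \emph{old}, lying on one of the lines inherited from
the grandchildren and the level box, or \emph{new}, with its dual on one of a
bounded number of price lines. Crossings of two new edges may be very
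numerous. Their duals, however, are cells of a bounded number of grids in the
price plane, and a line meets few cells of a grid.

\begin{lemma}[One expectation]\label{lem:sum}
Let $d=2$. If both children $c$ of $\nu$ satisfy $n(B_c)\le n$ and
$n(Q_c)\le m$, then $v(Q_\nu)\le C'm(m+n)$ for a constant $C'=C'(h,k)$.
\end{lemma}

\begin{proposition}[Fibonacci upper bound]\label{prop:upper}
For any two stores, let $n_D$ be the largest value of $n(B_\nu)$ over all
instances and all nodes of height at most $D$. There is a constant
$M=M(h,k)$ with
\[
n_D\le M\,n_{D-1}\,n_{D-2}\qquad(D\ge2).
\]
Consequently $N(\tree)\le2^{O(\varphi^D)}$ for every binary tree of height $D$.
\end{proposition}

Propositions~\ref{prop:lossy} and~\ref{prop:upper} together prove
Theorem~\ref{thm:main}(c).

\begin{remark}[The golden ratio belongs to binary branching]
On a complete tree with a fixed number $b\ge3$ of children per node, the lossy
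pair has worst-case size $2^{\Theta(2^D)}$. For the lower bound, attach the
three subtrees of~\eqref{eq:sawscheme} directly to the root, duplicating one of
them if $b>3$. The number of kinks is then squared at each stage. For the upper
bound, combine Lemma~\ref{lem:block}(i) with $v(Q_\nu)\le n(Q_\nu)^2$.
\end{remark}

\begin{remark}[The data are of moderate length]\label{rem:bits}
The instances of Proposition~\ref{prop:lossy} use small probabilities and
small demands. For a rational park each number can be written with $O(K)$ bits
(Appendix~\ref{app:proofs}), so the output is superpolynomial in the length of
the input. In any instance the branches can also be made equiprobable: replace
$p_c$ by $1/2$ and multiply all curves in the subtree of $c$ by $2p_c$. This
preserves $B_{\mathrm{root}}$, but enlarges the set of slopes.
\end{remark}

\section{Beyond two stores: composing optimal responses}\label{sec:three}

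With two stores, the sawtooth has to be rebuilt from two copies of a profile.
A third store lets a subtree hand the sawtooth itself to its parent. In this
section $f(x,z)$ stands for $f(xe_1+ze_2)$.

\begin{definition}[Response and laps]
A continuous map $\zeta:\R_+\to\R_+$ is a \emph{response} of $f\in\mathcal F$
if, for some price $p\in[0,1]$ and margin $\mu>0$,
\begin{equation}\label{eq:response}
f(x,z)+pz\;\ge\;f(x,\zeta(x))+p\,\zeta(x)+\mu\,|z-\zeta(x)|
\qquad(x,z\ge0).
\end{equation}
A continuous map $\R_+\to\R_+$ has $n$ \emph{laps} if it is alternately zero
and positive, starting with either, at some points $x_0<\dots<x_n$. We call
these points witnesses.
\end{definition}

Thus $\zeta(x)$ is the amount one would buy for store~2 when store~1 holds
$x$. The level of store~3 can serve as the output of one child and the input
of the other. One branching then composes two responses and multiplies their
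laps.

\begin{proposition}[Three stores]\label{prop:three}
For any park with $d\ge3$ and any binary tree with $K\ge2$ leaves,
$N(\tree)>2^{K/2}$.
\end{proposition}

\section{Discussion and conclusion}\label{sec:conclusion}

Theorem~\ref{thm:main} shows how far the exact tree sweep of~\cite{Girard} can
be extended. On complete binary trees with bounded data per node, its output
has polynomial worst-case size exactly when the park is a single store or a
lossless pair. On combs, only the single store remains. Fixed breakline
directions do not control the size: a lossy pair never uses more than six, and
its value function can still be doubly exponential in the number of stages.

The lower bounds apply to every method that lists the affine pieces of the
cost-to-go, including an exact description by cuts. They do not apply to
approximations, or to the value at one initial state, which is a linear program
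of size $O(K)$. They are worst-case statements, and they use scenario-dependent
availability, as the tree model of~\cite{Girard} permits. We do not know
whether the same laws hold when every store is always available at a constant
rating. The growth law of the lossy pair on general tree shapes, and the degree
of the polynomial for the lossless pair on complete trees, are also left open.

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:main}(a) and of the upper bound in (d).}
In one variable the numbers of pieces are subadditive under sums and infimal
convolutions. A gadget has at most $k+1$ pieces and there are at most
$h(2K-1)$ hours, so $N(\tree)=O(K)$. Shortfall functions with distinct demands
at the leaves give $K$ kinks.

In any dimension, introduce for each hour variables
$y_i\ge\max(x_i,x_i/\eta_i)$ and $t\ge\psi(\sum_iy_i)$. Since $\psi$ is
non-decreasing, the epigraph of $B_{\mathrm{root}}$ is a linear image of a
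polyhedron defined by $O(K)$ inequalities. Distinct faces of the image have
distinct faces as preimages, so there are $2^{O(K)}$ of them. \qed

\paragraph{Proof of Lemma~\ref{lem:real}.}
Let $f\in\mathcal F$. Because its slopes lie in $[-1,0]$,
\begin{equation}\label{eq:serve}
\Sv_{i,c}f(\ell)=\min_{0\le w\le\ell_i}\{(c-w)^++f(\ell-we_i)\}.
\end{equation}
Each operation is thus a polyhedral partial minimisation or a linear
substitution, and preserves convexity and piecewise linearity. Monotonicity is
clear. So is the bound $-1$ on the slopes, except for coordinate $i$ of
$\Mv_{ij}f$. There, if $w$ is optimal at $\ell+te_i$, use $w'=\min(w,\ell_i)$
at $\ell$. The argument of $f$ drops by $t-(w-w')\ge0$ in coordinate $i$ and by
$\eta_j(w-w')$ in coordinate $j$, so the value rises by at most $t$. If $f$
saturates at $a$, the four results saturate at $a+c$, $a$, $a+a/\eta_j$ and $a$
respectively. The scaling statement follows from the definitions.

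Choose $\lambda$ so small that every function occurring in the scaled scheme
saturates at $\min_iE_i$. Use the following hours, with all unlisted controls
fixed at zero.
\begin{center}
\begin{tabular}{lll}
\toprule
 & power box & curve $\psi(y)$\\
\midrule
$\Delta_{I,a}$ & $x_i\in[-E_i,0]$ for $i\in I$ & $(y+a)^+$\\
$\Sv_{i,c}$ & $x_i\in[-E_i,0]$ & $(y+c)^+$\\
$\Pu_{i,p}$ & $x_i\in[0,E_i]$ & $p\,\eta_i\,y$\\
$\Mv_{ij}$ & $x_i\in[-E_i,0]$, $x_j\in[0,E_j]$ & $y^+$\\
\bottomrule
\end{tabular}
\end{center}
The first row gives $\Delta_{I,a}$ from the terminal value zero. The second is
\eqref{eq:serve}. In the third, the capacity is immaterial by saturation. In
the fourth, fix $w=-x_i\in[0,\ell_i]$. The objective
$(x_j/\eta_j-w)^++f(\ell-we_i+x_je_j)$ is non-increasing in $x_j$ up to
$\eta_jw$, and non-decreasing afterwards because $1/\eta_j\ge1$. Hence
$x_j=\min(\eta_jw,E_j-\ell_j)$ is optimal, and by saturation the value is
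$f(\ell-we_i+\eta_jwe_j)$.

For $\Rs_i$, use a purchase hour at price zero followed by a demand hour with
$c=E_i$. On $\lev$ the cost-to-go before the demand hour is
$E_i-\ell_i+\Rs_if(\ell)$. The free hour fills the store and removes the term
$E_i-\ell_i$. \qed

\paragraph{Proof of Lemma~\ref{lem:fold}.}
At $\ell_1=x$ and $\ell_j=w$, monotonicity gives
$\Mv_{j1}\Rs_jg=g(x+\eta_1w,y)$. The function
$\tilde g=\Sv_{1,c}\Sv_{j,c}\Mv_{j1}\Rs_jg$ therefore has the value
\[
\tilde g(w)=(c-x)^++(c-w)^++g\bigl((x-c)^++\eta_1(w-c)^+,\,y\bigr)
\]
there, and $2f(x,y)=\min_{w\ge0}\{w+(2c-x-w)^++\tilde g(w)\}$. The sum of the
first two terms is constant up to $w^\star=(2c-x)^+$ and has slope $1$
afterwards. The slopes of $\tilde g$ lie in $[-1,0]$ by Lemma~\ref{lem:real}.
Hence $w^\star$ is optimal. The formula follows from
$(w^\star-c)^+=(c-x)^+$ and $w^\star+(c-w^\star)^+=c+(c-x)^+$. \qed

\paragraph{Proof of Proposition~\ref{prop:fold}.}
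We construct by induction a light scheme whose profile has at least $2^D$
kinks. At height zero take $\Delta_{\{1\},1}$. Otherwise let $g$ be the value
obtained on a child of height $D-1$, and choose $c$ so that all kinks of its
profile are below $\eta_1c$. Give the other child the value
$\Delta_{\{1,2\},2c}$ by placing that function at all its leaves. Apply
Lemma~\ref{lem:fold} with $j=2$. This adds five hours in front of $g$ and uses
one at the root. Each kink $a$ produces two kinks, $c+a$ and $c-a/\eta_1$, and
all of these are distinct and positive. The curves used have slopes $0$,
$\eta_2/2$ and $1$. \qed

\paragraph{Proof of Lemma~\ref{lem:saw}.}
The function to which $\Mv_{12}$ is applied in~\eqref{eq:sawscheme} is
\[
(1-\eps)\bigl[\eta\,\theta(\ell_1+\eta_1\ell_2)
+(1-\eta)\,\theta(\eta_1\ell_2)\bigr]+\eps\,\omega(\ell_1).
\]
Start from $(y/\eta,0)$ and keep $z$ in store~1. After the move,
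$\ell_1=z$ and $\eta_1\ell_2=y-\eta z$. Hence
\[
\chi(y/\eta)=\min_{0\le z\le y/\eta}\{(1-\eps)\Psi(z)+\eps\,\omega(z)\},
\qquad
\Psi(z)=\eta\,\theta\bigl(y+(1-\eta)z\bigr)+(1-\eta)\,\theta(y-\eta z).
\]
The point $\sigma(y)$ is feasible. For $z\le\sigma(y)$ both arguments of
$\theta$ lie in $[a_{i-1},a_i]$ and their weighted mean is $y$, so
$\Psi(z)=\theta(y)$. For feasible $z>\sigma(y)$ a kink lies strictly between
the two arguments. Outside finitely many points we then have
\[
\Psi'(z)=\eta(1-\eta)\bigl[\theta'(y+(1-\eta)z)-\theta'(y-\eta z)\bigr]
\ge\eta(1-\eta)\delta .
\]
The slopes of $\omega$ lie in $[-1,0]$. By the choice of $\eps$, the objective
is non-increasing up to $\sigma(y)$ and non-decreasing afterwards. \qed

\paragraph{Proof of Proposition~\ref{prop:lossy}.}
We construct light schemes with values $g_D$, whose profiles have $m_D$ kinks.
For $D=0,1$ put $\Delta_{\{1\},1}$ at every leaf, so that $m_0=m_1=1$. For
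$D\ge2$ use~\eqref{eq:sawscheme} with $g=g_{D-2}$ and $g'=g_{D-1}^\lambda$. The
square bracket is one child of the root, with two children of height $D-2$.
The term $\Rs_2g'$ is the other child. The tree is complete, at most five hours
are added in front of each smaller scheme, and the root uses one hour.

Take $\lambda$ so small that all kinks of $\omega$ are below
$\min_{i\le m}(a_i-a_{i-1})$. On each bounded interval $[a_{i-1},a_i]$ the
function $\theta$ is affine, while $\sigma$ rises linearly from $0$ to
$a_i-a_{i-1}$ and returns linearly to $0$. Each kink of $\omega$ thus produces
two kinks of $y\mapsto\chi(y/\eta)$ inside that interval. So
$m_D\ge2m_{D-1}m_{D-2}$. The numbers $\log_2(2m_D)$ start from $1,1$, and each
is at least the sum of the two preceding ones. Hence $2m_D\ge2^{F_{D+1}}$. \qed

\paragraph{Proof of the bit bound in Remark~\ref{rem:bits}.}
Let $q_D$ be the least common denominator of the kinks and slopes of the
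profile of $g_D$. By Lemma~\ref{lem:saw} and the choice of $\lambda$, the
largest kink of $\chi$ is at most $2a_m/\eta$. The kinks at height $D$ are
therefore at most $(2/\eta)^D$. The gaps and slope jumps of $\theta$ are at
least $1/q_{D-2}$, so we may take
\[
\lambda=(\eta/2)^D/q_{D-2},\qquad \eps=\eta(1-\eta)/(2q_{D-2}).
\]
The formula for $\chi$ gives $q_D\le2^{O(D)}q_{D-2}^2\,q_{D-1}$, whence
$\log q_D=O(2^D)$. Each demand is a product of factors $\lambda$ taken at
distinct heights, and so has $O(2^D)$ bits. All demands are at most $1$, so
every function of the scheme saturates at $2^{O(D)}$. The final scaling of
Lemma~\ref{lem:real} adds $O(D)$ bits. \qed

\paragraph{Proof of Proposition~\ref{prop:three}.}
\emph{Responses compose.} If $\zeta$ is a response of $g$, then
$\zeta^\lambda$ is a response of $g^\lambda$ with the same price and margin.
Suppose moreover that
\begin{equation}\label{eq:compose}
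f(x,z)=u(x)+\eps\,g^\lambda(\tau(x),z),
\end{equation}
where $0<\eps<1$ and $\tau\ge0$ is continuous. Then $\zeta^\lambda\circ\tau$ is
a response of $f$, with price and margin multiplied by $\eps$.

\emph{Laps multiply.} Let $\tau$ have $n$ laps, and let $\zeta$ have $n'$ laps
with witnesses $x'_0<\dots<x'_{n'}$. Choose $\lambda$ so that
$\lambda x'_{n'}$ is below every positive value of $\tau$ at its own witnesses.
Between two consecutive witnesses, $\tau$ takes the values
$\lambda x'_0,\dots,\lambda x'_{n'}$ in this order or in the reverse order, by
the intermediate value theorem. The order alternates from one interval to the
next. Concatenate these lists of points, deleting the first point of every list
but the first. At the remaining $nn'+1$ points, $\zeta^\lambda\circ\tau$ is
alternately zero and positive.

\emph{Induction on the tree.} Let $\kappa$ be the number of internal nodes
that have a leaf among their children. We claim that the tree has a light
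scheme whose value has a response with $2^\kappa$ laps. At a leaf take
$\Delta_{\{1,2\},1}$. It has the response $(1-x)^+$, with $p=\mu=1/2$ and one
lap.

If the root has a leaf child, let $g$ be the value obtained on the other child.
Apply Lemma~\ref{lem:fold} to $g^\lambda$ with $j=3$ and $c=1$. This
gives~\eqref{eq:compose} with $\eps=1/2$, and $\tau$ has two laps, with
witnesses $0,1,2$. The number of laps doubles.

Otherwise let $g_1$ and $g$ be the values obtained on the two children, and let
$\zeta_1$ be the response of $g_1$, with price $p_1$ and margin $\mu_1$. Put
\[
f=\Pu_{3,p}\Bigl((1-\eps)\,\Rs_2\Mv_{32}\Rs_3\,g_1
+\eps\,\Rs_1\Mv_{31}\Rs_3\,g^\lambda\Bigr),\qquad p=(1-\eps)\eta_2p_1 .
\]
This adds five hours to each child and uses one at the root. We have
\[
f(x,z)=\min_{w\ge0}\Bigl\{(1-\eps)\bigl[g_1(x,\eta_2w)+p_1\eta_2w\bigr]
+\eps\,g^\lambda(\eta_1w,z)\Bigr\}.
\]
Choose $\eps>0$ with $\eps\eta_1\le(1-\eps)\mu_1\eta_2$. The last term is
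$\eps\eta_1$-Lipschitz in $w$, so by~\eqref{eq:response} the minimum is
attained at $w=\zeta_1(x)/\eta_2$. This gives~\eqref{eq:compose} with
$\tau=(\eta_1/\eta_2)\zeta_1$. The laps of the two children multiply, which
proves the claim.

\emph{Laps force pieces.} Let $f$ be the root value and $\zeta$ its response,
with price $p$ and witnesses $x_0<\dots<x_n$, $n=2^\kappa$. Choose $z_0>0$
below every positive $\zeta(x_i)$. After scaling, all points $(x_i,z_0)$ and
$(x_i,\zeta(x_i))$ lie in $\lev$. Consider an affine piece containing
$(x_i,z_0)$, and let $s_2$ be its slope in the second coordinate. The
subgradient inequality and~\eqref{eq:response} give
\[
(s_2+p)\,\bigl(z_0-\zeta(x_i)\bigr)>0 .
\]
The second factor alternates in sign, so no piece contains two consecutive
points $(x_i,z_0)$. Pieces are convex and these points are collinear, so no
piece contains two of them. There are thus more than $2^\kappa$ pieces.
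Finally $\kappa\ge K/2$, since a node has at most two leaf children. \qed

\section{Counting the planar subdivision}\label{app:planar}

\paragraph{Setting and standard facts.}
All functions here are proper, polyhedral and convex on $\R^2$, with compact
domain. The relative interiors of the faces partition the domain, and those of
their duals partition the price plane. A face and its dual are orthogonal and
have complementary dimensions, and duality reverses inclusion. Multiplying a
function by a positive constant keeps its faces and dilates their duals. The
polyhedral sum rule and conjugacy~\cite[Theorems~16.4, 23.5
and~23.8]{Rockafellar} give two further facts.
\begin{itemize}
\item[(S)] Every face of $f+g$ is $A\cap A'$, for faces $A$ of $f$ and $A'$ of
$g$ whose relative interiors meet. Its dual is $A^*+A'^*$.
\item[(C)] Every face of $f\infconv g$ is $A+A'$, for faces $A$ of $f$ and $A'$
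of $g$ such that its dual is $A^*\cap A'^*$.
\end{itemize}
By (S), an edge of $f+g$ lies in an edge of $f$ or of $g$. A vertex of $f+g$ is
a vertex of $f$, a vertex of $g$, or the crossing of two non-parallel edges,
one of each. Therefore
\begin{equation}\label{eq:subadd}
n(f+g)\le n(f)+n(g).
\end{equation}
Each carrying line contains fewer than $n(f)$ vertices, and hence fewer than
$n(f)$ edges. Each edge borders at most two cells. So $f$ has $O(n(f)^2)$
faces, and $v(f)\le n(f)^2$. Also $n(f)\ge2$, since $f$ has a vertex.

Inside each quadrant of its power box, a gadget is $\psi$ composed with a
linear form whose kernel is a direction of $U$. Its edges are thus parallel to
members of $U$, as in~\cite[Appendix~B]{Girard}. It has at most $\gamma$ faces,
for a constant $\gamma=\gamma(k)$.

\paragraph{Proof of Lemma~\ref{lem:block}.}
We follow the three statements through the two halves of~\eqref{eq:step}. For
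(iii), begin with $m$ lines carrying $Q_\nu$ and no price line.

\emph{Convolution.} Let $f=g\infconv\check G$. By (C), $f$ has at most $\gamma$
times as many faces as $g$. A vertex of $f$ is the sum of a vertex $a$ of $g$
and a vertex of $\check G$, and its dual lies in $a^*$. Hence
$v(f)\le\gamma\,v(g)$.

Translate the lines carrying $g$ by each vertex of $\check G$. Every vertex of
$f$ lies on two of the translates. Every edge $A+A'$ in which $A$ is an edge
lies on one, since $A'$ is then a vertex or a parallel edge. The other edges
are of the form $a+e$, with $a$ a vertex of $g$, $e$ an edge of $\check G$ and
$a^*\cap e^*\ne\emptyset$. Since $e^*$ lies in a price line, each $e$ gives at
most $v(g)$ of them. Adding their lines shows that
$n(f)\le\gamma\,(n(g)+v(g))$.

For (iii), translate the recorded level lines by the vertices of $\check G$,
and record in addition the price lines containing the duals of the edges of
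$\check G$. Consider an edge $A+A'$ of $f$. If $A'$ is an edge, the dual lies
in $A'^*$, hence in a recorded price line. If $A'$ is a vertex, then $A$ is an
edge of $g$, and $A+A'$ inherits whichever alternative $A$ satisfied.

\emph{Restriction.} Let $f=g+\iota_\lev$. The box has nine faces, so by (S) the
number of faces grows at most ninefold, and $n(f)\le n(g)+4$. A face of $f$
that is not contained in the boundary of the box is part of a face of $g$ with
the same dimension and the same dual. Each side of the box contains at most
$n(g)+4$ vertices of $f$. Hence $v(f)\le v(g)+4(n(g)+4)$, and (iii) is
preserved by recording the four sides.

Each half-step thus multiplies $n+v$, the number of faces and the number of
recorded level lines by at most a constant. It adds at most $\gamma$ price
lines. There are at most $2h$ half-steps, and $Q_\nu$ has $O(m^2)$ faces. \qed

\medskip
Since $n(\iota_\lev)=4$, this proof and~\eqref{eq:subadd} also show that $n$ is
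finite for every function of the sweep. In other words, all edges remain
parallel to members of $U$.

\paragraph{Proof of Lemma~\ref{lem:threedir}.}
Let $\Lambda=\{s:\langle s,u\rangle=p\}$ with $u\in U$. Let $\Lambda_\pm$ be
the lines obtained by replacing $p$ with $p\pm t$. The dual of a vertex is a
two-dimensional convex polyhedron. For small $t>0$, therefore, every such dual
that meets $\Lambda$ has its interior met by $\Lambda_+$ or $\Lambda_-$.
Moreover, neither line contains the dual of a cell or of an edge. It suffices
to show that each of them meets the interiors of at most $n(f)+1$ duals of
vertices.

Traverse one of these lines in a direction $\xi\perp u$, meeting in order the
interiors of $a_0^*,\dots,a_r^*$. Consecutive vertices are joined by an edge
whose dual is crossed transversally, so this edge is not parallel to $u$. By
monotonicity of the subdifferential, $\langle\xi,a_i-a_{i-1}\rangle>0$. Every
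step is thus a positive multiple of $u'$ or $u''$, the other two directions of
$U$, oriented to have positive product with $\xi$.

A linear form vanishing on $u$, on $u'$ or on $u''$ is consequently monotone
along $a_0,\dots,a_r$. The vertices of this sequence that lie on any given
level line are therefore consecutive. For $i\ge1$, the vertex $a_i$ lies on two
carrying lines, and one of them misses $a_{i-1}$. That line misses all earlier
vertices too. This assigns distinct carrying lines to $a_1,\dots,a_r$, so
$r\le n(f)$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
By Lemmas~\ref{lem:block}(i) and~\ref{lem:threedir},
$n(B_\nu)\le4C\,n(Q_\nu)$. With~\eqref{eq:subadd}, this gives
$n(B_{\mathrm{root}})\le16C\,(8C)^D$. The number of faces is at most a constant
times the square of this bound. The lower bound is
Proposition~\ref{prop:fold}. \qed

\paragraph{Proof of Lemma~\ref{lem:sum}.}
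Write $Q_\nu=f_1+f_2$, where $f_i$ is the cost-to-go of a child multiplied by
its probability. Each $f_i$ satisfies Lemma~\ref{lem:block}(ii) and~(iii). Call
an edge of $f_i$ \emph{old} if it lies on one of the level lines of (iii), and
\emph{new} otherwise. Fix a price line $\Lambda$. The vertices of $Q_\nu$ whose
duals meet $\Lambda$ fall into three classes.

\emph{Vertices of $f_1$ or $f_2$.} There are at most $2Cm^2$.

\emph{Crossings of two edges, at least one of them old.} Such a point is the
intersection of one of at most $Cm$ lines attached to one function with a
non-parallel line carrying the other. There are at most $2Cmn$.

\emph{Crossings of a new edge $e_1$ of $f_1$ and a new edge $e_2$ of $f_2$.}
Here $e_i^*$ lies in one of at most $C$ price lines $\Lambda_i$ attached to
$f_i$. Fix one of the at most $C^2$ pairs $(\Lambda_1,\Lambda_2)$. The edges
are not parallel, so neither are these lines, and $(s_1,s_2)\mapsto s_1+s_2$ is
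an affine bijection from $\Lambda_1\times\Lambda_2$ onto the price plane.

The duals of edges of $f_i$ that lie in $\Lambda_i$ are at most $Cm^2$
nondegenerate intervals with disjoint interiors. Their endpoints cut
$\Lambda_i$ into $O(m^2)$ intervals, among which they all appear. Through the
bijection, the two partitions define a grid with $O(m^2)$ rows and $O(m^2)$
columns. By (S), the dual of the crossing is $e_1^*+e_2^*$, which is one closed
cell of this grid. Distinct crossings give distinct cells.

A line meets $O(r+r')$ closed cells of a grid with $r$ rows and $r'$ columns.
Indeed, if it is parallel to a grid direction, it meets at most two rows or two
columns. Otherwise it crosses each grid line once, and each crossing point
lies in at most four cells. The third class therefore has $O(m^2)$ members,
and the three bounds add up to $O(m^2+mn)$. \qed

\paragraph{Proof of Proposition~\ref{prop:upper}.}
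The sequence $n_D$ is non-decreasing and $n_0\ge2$. By
Lemma~\ref{lem:block}(i), \eqref{eq:subadd} and $v\le n^2$, the numbers $n_0$
and $n_1$ are bounded in terms of $h$ and $k$. Let $\nu$ be an internal node of
height at most $D$, where $D\ge2$. Each child $c$ satisfies
$n(B_c)\le n_{D-1}$. It also satisfies $n(Q_c)\le2n_{D-2}$,
by~\eqref{eq:subadd} if it is internal and because $n(Q_c)=4$ if it is a leaf.
Lemmas~\ref{lem:block}(i) and~\ref{lem:sum} give
\[
n(B_\nu)\le C\bigl(2n_{D-1}+2C'n_{D-2}(2n_{D-2}+n_{D-1})\bigr)
\le M\,n_{D-1}n_{D-2}
\]
for a constant $M\ge1$. Hence
$\log(Mn_D)\le\log(Mn_{D-1})+\log(Mn_{D-2})$, and $\log n_D=O(\varphi^D)$. The
root function has $O(n_D^2)$ faces. \qed

\end{document}
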